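# Recovering the dependence of a bounded signal when only the marginal of the noise is known

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the convolution model with a bounded signal and an independent noise process. The marginal density $g$ of the noise is known and has an exponential moment, but its serial dependence is unknown. We prove that the law of the whole signal process is identifiable if every complex zero of the Laplace transform of its marginal density $f$ lies in the open strip of convergence of the transform of $g$, and is not a zero of that transform. This condition is also necessary when $g$ is log-concave and $f$ satisfies a Cheeger inequality. For such $f$ and Laplace noise, we determine exactly when *i.i.d.* observations force an *i.i.d.* signal. Under a quantitative form of the condition and any polynomial strong mixing rate, we estimate the joint density of $d\ge2$ consecutive signal values at the rate $(\ln\ln n/\ln n)^{2s}$, in mean integrated square error over Besov balls. For Laplace noise, this rate is minimax.

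**Key words and phrases:** Deconvolution, Dependent noise, Identifiability, Strong mixing, Zeros of Laplace transforms.

**AMS 2000 Subject Classifications:** 62G07, 62G20, 60E10.

## 1 Introduction

Let $(X_v)_{v\in\mathbb Z}$ and $(\epsilon_v)_{v\in\mathbb Z}$ be two independent real processes such that
$$Y_v=X_v+\epsilon_v \tag{1.1}$$
is strictly stationary. The $X_v$ share an unknown density $f$ supported in $[-\Omega,\Omega]$, and the $\epsilon_v$ share a known density $g$. We observe $Y_1,\dots,Y_n$.

Chesneau [4] estimates $f$ in this model by wavelet methods. His setting has an unusual feature: all dependence assumptions bear on $(Y_v)$, and the joint law of the noise is left unspecified. This raises a question. *Can one tell which part of the observed dependence belongs to the signal?* In particular, [4] identifies the case of *i.i.d.* observations with the standard convolution model. Must the signal then be *i.i.d.*? For Gaussian $f$ and $g$ both answers are negative, since opposite autocorrelations cancel. We show that compact support changes the picture.

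For the classical theory, see Fan [7]. Dependent signals with *i.i.d.* noise are studied in [5], [9] and [11], and Masry [11] obtains polynomial rates for joint densities under ordinary smooth noise. The closest work is that of Gassiat, Le Corff and Lehéricy [8]; see also [2]. They identify a light-tailed multivariate signal, up to translation, without knowing the marginals of the noise. In exchange, the noise must have two independent blocks and the signal must satisfy a dependence condition. Their rate for compact support is $(\ln\ln n/\ln n)^{2s}$, as in Meister [12]. Our situation is the opposite one: the noise marginal is known, and neither process has a prescribed dependence structure. Like [8], we argue through complex zeros of transforms, a method that comes from the decomposition theory of probability laws [6, 10].

We obtain three results which, to our knowledge, are new.

1. When $g$ has an exponential moment, we give a sufficient condition on $(f,g)$ alone for the law of $(X_v)$ to be identifiable, whatever the two dependence structures. It is necessary for log-concave $g$ and for $f$ satisfying a Cheeger inequality. For example, under Laplace noise, a signal with uniform marginal is identifiable at every noise level, whereas identifiability fails for $f(x)=2x$ on $[0,1]$ at every noise level.
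2. For Laplace noise and the same $f$, we characterize when *i.i.d.* observations imply an *i.i.d.* signal.
3. Under a quantitative version of our condition and polynomial strong mixing, we estimate the joint density of $(X_1,\dots,X_d)$ at the rate $(\ln\ln n/\ln n)^{2s}$. We prove a matching lower bound for Laplace noise.

Sections 2 and 3 contain the assumptions and the approximation tools. Section 4 defines the estimator. The results are stated in Section 5 and proved in Section 6.

## 2 Assumptions on the model

### 2.1 Assumptions on $f$ and $g$

For a function or a measure $u$ on $\mathbb R^d$, write $L_u(w)=\int e^{w\cdot x}u(dx)$ for its Laplace transform. The function $L_f$ is entire and positive on $\mathbb R$. We always assume that
$$\mathbb E\,e^{\lambda|\epsilon_0|}<\infty\quad\text{for some }\lambda>0. \tag{2.1}$$
Let $S_g$ be the set of $z\in\mathbb C$ whose real part is interior to $\{x\in\mathbb R: L_g(x)<\infty\}$. Since $Y_0$ has transform $L_fL_g$ near $0$, its law determines $f$.

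Our main condition is
$$L_f(z)=0\quad\Longrightarrow\quad z\in S_g\ \text{ and }\ L_g(z)\ne0. \tag{2.2}$$

For the converse statements we use the Cheeger inequality
$$\min(F,1-F)\le Cf\quad\text{a.e.}, \tag{2.3}$$
where $F$ is the distribution function of $f$. It holds for densities bounded away from zero on an interval supporting them. It also holds for every log-concave density, because $F/f$ is then nondecreasing and $(1-F)/f$ is nonincreasing.

For estimation we use a quantitative form of (2.2). There are constants $\Lambda\in(0,\lambda)$, $c_0\in(0,1]$, $\beta\ge1$, $c_g>0$ and $\delta>0$ such that
$$|L_f(z)|\ge c_0\left(\frac{|\Re z|}{|z|}\right)^{\beta}L_f(\Re z),\qquad |\Re z|\ge\Lambda, \tag{2.4}$$
$$|L_g(z)|\ge c_g(1+|z|)^{-\delta},\qquad |\Re z|\le\Lambda. \tag{2.5}$$

Condition (2.5) is ordinary smoothness on a strip. The Laplace density $g_\sigma(x)=e^{-|x|/\sigma}/(2\sigma)$ has transform $(1-\sigma^2z^2)^{-1}$. It satisfies (2.1) and (2.5) whenever $\Lambda<\lambda<1/\sigma$.

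Uniform densities satisfy (2.4) with $c_0=\beta=1$ and any $\Lambda$, since $|\sinh z|\ge|\sinh\Re z|$. The condition is stable under convolution, with new constants $c_0$ and $\beta$. An integration by parts shows that it also holds, for $\Lambda$ large enough, if $f$ is Lipschitz on its supporting interval and positive at both ends.

### 2.2 Dependence assumptions

Identifiability requires no dependence assumption. For estimation, let $a_m$ be the strong mixing coefficient between $(Y_v)_{v\le0}$ and $(Y_v)_{v\ge m}$. We assume that, for some $\gamma\ge1/4$ and $\alpha>0$,
$$a_m\le\gamma m^{-\alpha},\qquad m\ge1. \tag{2.6}$$
Each of the two mixing conditions of [4] implies (2.6). A stationary process is called *1-dependent* if its values at times $v\le0$ are independent of its values at times $v\ge2$.

## 3 Polynomials and Besov balls

Fix $d\ge2$ and set $I=[-\Omega,\Omega]^d$. Norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on $I$ unless otherwise stated. For $s,M>0$, let $B^s(M)$ consist of the restrictions to $I$ of the functions $\tilde h\in\mathbb L^2(\mathbb R^d)$ whose Fourier transform satisfies
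$$\int_{|t|\ge T}|\mathcal F(\tilde h)(t)|^2dt\le M^2(1+T)^{-2s},\qquad T\ge0.$$
This is a ball of the Besov space $B^s_{2,\infty}(I)$.

Let $(P_\kappa)_{\kappa\in\mathbb N^d}$ be the orthonormal tensor Legendre basis of $\mathbb L^2(I)$, and let $\Pi_J$ be the projection on polynomials of total degree at most $J\ge1$. For such a polynomial $P$, the classical bound on Legendre polynomials and Markov's inequality give
$$\sum_{|\kappa|\le J}P_\kappa^2\le CJ^{2d},\qquad \|P\|_\infty\le CJ^d\|P\|_2,\qquad \|\partial_iP\|_\infty\le \frac{J^2}{\Omega}\|P\|_\infty. \tag{3.1}$$
Moreover,
$$\|h-\Pi_Jh\|_2\le CJ^{-s},\qquad h\in B^s(M). \tag{3.2}$$
Indeed, discarding the frequencies $|t|>cJ$ of $\tilde h$ costs $CJ^{-s}$. Replacing $e^{it\cdot x}$ by its Taylor polynomial of degree $J$ in the remaining Fourier integral costs at most $CJ^{d/2}2^{-J}$ on $I$, if $c$ is small.

We denote by $\mathcal P_s$ the set of models (1.1), with the given $g$, that satisfy (2.4) and (2.6) and in which $(X_1,\dots,X_d)$ has a density $h\in B^s(M)$.

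## 4 Estimator

Let $\Theta$ be the set of pairs $(\mu,\pi)$ such that:

- $\mu$ is a law on $I$ whose one-dimensional marginals satisfy (2.4);
- $\pi$ is a law on $\mathbb R^d$ whose one-dimensional marginals all have density $g$.

Set $\Lambda'=(\Lambda+\lambda)/2$, $K_n=e^{\sqrt{\ln n}}$ and
$$\mathcal D(K)=\Big\{w\in\mathbb C^d:\ \sum_i|\Re w_i|\le\Lambda',\ \max_i|w_i|\le K\Big\},$$
$$\widehat L(w)=\frac1{n-d+1}\sum_{v=0}^{n-d}\exp\Big(\sum_{i=1}^dw_iY_{v+i}\Big).$$
Choose $(\hat\mu,\hat\pi)\in\Theta$ which minimizes $\sup_{\mathcal D(K_n)}|L_\mu L_\pi-\widehat L|$ up to $1/n$. A measurable choice exists because the space of continuous functions on $\mathcal D(K_n)$ is separable. We define
$$\widehat h=\sum_{|\kappa|\le J}\Big(\int P_\kappa\,d\hat\mu\Big)P_\kappa,\qquad J=\Big\lfloor c_*\frac{\ln n}{\ln\ln n}\Big\rfloor, \tag{4.1}$$
where $c_*>0$ is a small constant. Polynomial extrapolation of a locally estimated transform is also used in [8] and [12]. We do not address the computation of $\hat\mu$.

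## 5 Identifiability and risk bounds

**Theorem 5.1 (Identifiability)** *Consider (1.1) under (2.1).*

1. *If (2.2) holds, the law of $(Y_v)$ determines the laws of $(X_v)$ and $(\epsilon_v)$.*
2. *Suppose that $g$ is log-concave, $f$ satisfies (2.3), and (2.2) fails. Then two models with marginals $f$ and $g$ give the same law of $(Y_v)$, although the signal is i.i.d. in one and $\operatorname{Cov}(X_0,X_1)\ne0$ in the other. All the processes involved are stationary and 1-dependent.*

If $L_g$ is entire and has no zero, every bounded signal is identifiable. This covers Gaussian marginals. It also covers some ordinary smooth ones, such as the infinitely divisible law with
$$L_g(z)=\exp\Big(\delta\int_0^\infty(\cosh(zx)-1)e^{-x^2}\frac{dx}x\Big),\qquad\delta>1.$$

For $g=g_\sigma$, condition (2.2) says that every zero of $L_f$ satisfies $|\Re z|<1/\sigma$. For the second question of the introduction, the open strip is replaced by the closed one.

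**Theorem 5.2 (Independent observations)** *Consider (1.1) with $g=g_\sigma$.*

1. *If every zero of $L_f$ satisfies $|\Re z|\le1/\sigma$ and $(Y_v)$ is i.i.d., then $(X_v)$ and $(\epsilon_v)$ are i.i.d.*
2. *If some zero satisfies $|\Re z|>1/\sigma$ and (2.3) holds, there is a model with stationary 1-dependent signal and noise in which $(Y_v)$ is i.i.d. and $\operatorname{Cov}(X_0,X_1)\neq0$.*

Three examples on $[0,1]$ illustrate these criteria.

- For the uniform density, all zeros are purely imaginary. Both questions have a positive answer for every $\sigma$.
- For $f(x)\propto e^{-bx}$, the zeros are $b+2\pi ik$, $k\in\mathbb Z\setminus\{0\}$. Identifiability holds exactly when $\sigma|b|<1$. Independence of the observations forces that of the signal exactly when $\sigma|b|\le1$.
- For $f(x)=2x$, there are infinitely many zeros, and they solve $(1-z)e^z=1$. Their real parts $-\ln|1-z|$ are unbounded, so both answers are negative for every $\sigma$.

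**Theorem 5.3 (Upper bound for $\widehat h$)** *Suppose that $g$ satisfies (2.1) and (2.5), and fix $s_0>0$. If $c_*$ is small enough, independently of $s$ and $M$, then for every $s\in(0,s_0]$, every $M>0$ and all large $n$,*
$$\sup_{\mathcal P_s}\mathbb E\|\widehat h-h\|_2^2\le C\Big(\frac{\ln\ln n}{\ln n}\Big)^{2s}.$$

**Theorem 5.4 (Lower bound)** *Let $g=g_\sigma$, $\Lambda<1/\sigma$, $s>0$, and let $M$ be large enough. There is $c>0$ such that, for all large $n$,*
$$\inf_{\check h}\sup_{\mathcal P_s}\mathbb E\|\check h-h\|_2^2\ge c\Big(\frac{\ln\ln n}{\ln n}\Big)^{2s},$$
*where the infimum is over all estimators. The proof uses a single law for the noise process, a uniform $f$, and 1-dependent signals and noise.*

Thus, for Laplace noise, the marginal $f$ can be estimated at a polynomial rate under the assumptions of [4], but the minimax rate for the joint density is logarithmic. Since the lower bound uses one fixed noise process, ignorance of the dependence of the noise costs nothing more in the minimax rate.

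## 6 Proofs

Below, $c$ and $C$ are positive constants that may vary from line to line. They never depend on $n$, $J$, $K$ or the multi-indices. We use that a law whose Laplace transform is finite near the origin is determined by its transform there.

### 6.1 Auxiliary results

**Lemma 6.1** *Let $N$ be entire with $|N(z)|\le CL_f(\Re z)$ on $\mathbb C$. If $H=N/L_f$ is entire, then $H$ is constant.*

**Proof of Lemma 6.1.** We use Krein's theorem [14, Chapter 6]: if an entire function $H$ is a quotient of bounded holomorphic functions in each of the half-planes $\pm\Re z>0$, then it has exponential type at most
$$\max\Big(0,\ \limsup_{x\to\pm\infty}\frac{\ln|H(x)|}{|x|}\Big).$$
Here $e^{\mp\Omega z}N$ and $e^{\mp\Omega z}L_f$ are bounded in these half-planes, and $|H|\le C$ on $\mathbb R$. So $H$ has exponential type zero. Such a function is constant if it is bounded on a line [1, Chapter 6]. □

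The next lemma produces all our dependent processes.

**Lemma 6.2** *Let $\psi_0$ be a density on $\mathbb R$. For $j\ge1$, let $\psi_j$ be real functions with $\int\psi_j=0$ and $|\psi_j|\le b^j\psi_0$. Let $(c_{kl})_{k,l\ge0}$ be real numbers with $c_{00}=1$ and $|c_{kl}|\le2^{k+l}$. For $0<\tau\le1/(16b)$, define the matrix*
$$T(x)_{kl}=c_{kl}\tau^{k+l}\psi_{k+l}(x).$$
*Then the functions $(T(x_1)\cdots T(x_n))_{00}$ are the joint densities of a stationary 1-dependent process with marginal $\psi_0$.*

**Proof of Lemma 6.2.** We have $T_{00}=\psi_0$ and
$$\sum_{(k,l)\ne(0,0)}|T_{kl}|\le\psi_0\sum_{m\ge1}(m+1)8^{-m}\le\psi_0/2.$$
Hence $T(x)$ preserves the cone $\{y:\sup_{k\ge1}|y_k|\le y_0\}$. This cone contains $e_0=(1,0,\dots)$, so the functions are nonnegative. Also $\int T(x)dx=e_0e_0^{\top}$. Integrating out an end variable gives consistency and stationarity. Integrating out an inner variable factorizes the density, which gives 1-dependence. □

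Suppose that $L_{\psi_j}=L_{\psi_0}\rho^j$ near $0$ for every $j$ that occurs in $T$, where $\rho$ is a fixed function. Then $n$ consecutive values of the process have transform
$$\prod_{v=1}^nL_{\psi_0}(w_v)\ \Big(\widetilde T(\tau\rho(w_1))\cdots\widetilde T(\tau\rho(w_n))\Big)_{00},\qquad \widetilde T(y)_{kl}=c_{kl}y^{k+l}. \tag{6.1}$$

When $c_{kl}=\mathbb I_{\{k+l\le1\}}$, only $\psi_0$ and $\psi_1$ occur. We then speak of the *pair process* of $(\psi_0,\psi_1)$. Its joint density is
$$\sum_{\mathcal M}\tau^{2|\mathcal M|}\prod_{v\text{ covered by }\mathcal M}\psi_1(x_v)\prod_{v\text{ not covered}}\psi_0(x_v), \tag{6.2}$$
where $\mathcal M$ runs over the sets of disjoint pairs $\{v,v+1\}\subset\{1,\dots,n\}$. Its covariance at lag one is $\tau^2(\int x\psi_1)^2$. Expansions of this kind appear in Shearer's construction [15].

**Proposition 6.1** *Suppose that (2.1) and (2.5) hold. There are constants $p\ge1$ and $C_1$ with the following property. Let $J\ge1$ and $K\ge(C_1J^2)^d$. If $(\mu,\pi),(\mu',\pi')\in\Theta$ satisfy*
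$$\sup_{\mathcal D(K)}|L_\mu L_\pi-L_{\mu'}L_{\pi'}|\le\eta:=K^{-5pJ},$$
*then every polynomial $P$ of total degree at most $J$ satisfies*
$$\Big|\int P\,d\mu-\int P\,d\mu'\Big|\le CJ^2K^{-1/d}\|P\|_\infty.$$

**Proof of Proposition 6.1.** Take $p=\lceil\max(\beta,\delta)\rceil$, and take $C_1$ large enough that $K\ge2\Lambda+2$. Put $Q=L_\mu L_\pi$ and $Q'=L_{\mu'}L_{\pi'}$. Single out any one coordinate and write $w=(z,t)$, with $t\in\mathbb C^{d-1}$ and $|t|=\max_i|t_i|$.

*Step 1: expansions in $t$.* For $|t|\le\min(1,(\Lambda'-\Lambda)/d)$, boundedness of $I$ and (2.1) give
$$|L_\mu(z,t)-L_\mu(z,0)|\le C|t|L_\mu(\Re z,0)\qquad(z\in\mathbb C),$$
$$|L_\pi(z,t)-L_g(z)|\le C|t|\qquad(|\Re z|\le\Lambda).$$
By (2.4), the ratio $L_\mu(z,t)/L_\mu(z,0)$ is within $1/4$ of $1$ when $|\Re z|\ge\Lambda$ and $|t|\le c(|\Re z|/|z|)^p$. By (2.5), the same holds for $L_\pi(z,t)/L_g(z)$ when $|\Re z|\le\Lambda$ and $|t|\le c(1+|z|)^{-p}$. These bounds also apply to $\mu'$ and $\pi'$. We may therefore define
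$$\ln\frac{L_\mu(z,t)}{L_\mu(z,0)}-\ln\frac{L_{\mu'}(z,t)}{L_{\mu'}(z,0)}=\sum_{k\ne0}\Phi_k(z)t^k,$$
$$\ln\frac{L_{\pi'}(z,t)}{L_g(z)}-\ln\frac{L_{\pi}(z,t)}{L_g(z)}=\sum_{k\ne0}\Psi_k(z)t^k.$$
The function $\Phi_k$ is holomorphic near $\{|\Re z|\ge\Lambda\}$, and $\Psi_k$ is holomorphic near $\{|\Re z|\le\Lambda\}$. With $j=|k|$, Cauchy's estimates give, on these respective sets,
$$|\Phi_k(z)|\le C^j\Big(\frac{|z|}{|\Re z|}\Big)^{pj},\qquad|\Psi_k(z)|\le C^j(1+|z|)^{pj}. \tag{6.3}$$

Let $\Gamma$ be the union of the two chords $\{|\Re z|=\Lambda,\ |z|\le K\}$. For $z\in\Gamma$ and $|t|\le cK^{-p}$,
$$\sum_{k\ne0}(\Phi_k-\Psi_k)(z)t^k=\ln\frac{Q(z,t)}{Q(z,0)}-\ln\frac{Q'(z,t)}{Q'(z,0)}.$$
Both ratios are within $9/16$ of $1$, and both denominators have modulus at least $cK^{-2p}$. As $(z,t)\in\mathcal D(K)$, the right-hand side is bounded by $C\eta K^{2p}$. Therefore
$$|\Phi_k-\Psi_k|\le C^j\eta K^{3pj}\quad\text{on }\Gamma. \tag{6.4}$$

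*Step 2: a contour integral.* We damp the growth in (6.3) with a power of the factor used by Newman [13]. Set $m(z)=(1+z^2/K^2)^{pj}$. On $|z|=K$ we have $|m(z)|=(2|\Re z|/K)^{pj}$. Thus $m\Phi_k$ and $m\Psi_k$ are bounded by $C^j$ on their respective arcs of this circle. Inside the disc, $|m|\le2^{pj}$.

The chords cut the disc into three parts. The coefficient of $z^l$ in $m\Psi_k$ is the integral of $m\Psi_kz^{-l-1}/(2\pi i)$ around the middle part. Add to it the integrals of $m\Phi_kz^{-l-1}/(2\pi i)$ around the two outer parts, which vanish. On the chords, only the difference $\Psi_k-\Phi_k$ remains. By (6.4), for $j,l\le J$ the coefficient is bounded by
$$C^jK^{-l}+C^j\eta K^{3pj+1}\Lambda^{-l-1}\le C^{j+l}K^{-l}.$$
Since $|1/m|\le C^j$ on $|z|=K/2$, the coefficient of $z^l$ in $1/m$ is at most $C^j(2/K)^l$. Multiplying the two series, we find
$$\big|\text{coefficient of }z^l\text{ in }\Psi_k\big|\le C^{j+l}K^{-l},\qquad j,l\le J. \tag{6.5}$$

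*Step 3: cumulants.* Near the origin, $\ln L_{\pi'}-\ln L_\pi=\sum_{k\neq0}\Psi_k(z)t^k$. Given $\kappa\in\mathbb N^d$ with $1\le|\kappa|\le J$, single out a coordinate with $\kappa_i\ge|\kappa|/d$. The coefficient of $w^\kappa$ in this function is zero if $\kappa$ has no other nonzero entry. Otherwise it is at most $(CK^{-1/d})^{|\kappa|}$, by (6.5).

On a fixed small polydisc, $Q$ and $Q'$ are within $1/2$ of $1$. So the coefficient of $w^\kappa$ in $\ln Q-\ln Q'$ is at most $C^{|\kappa|}\eta$. Adding the two functions, we see that $G=\ln L_\mu-\ln L_{\mu'}=\sum_{\kappa\ne0}G_\kappa w^\kappa$ satisfies
$$|G_\kappa|\le(CK^{-1/d})^{|\kappa|},\qquad1\le|\kappa|\le J.$$

*Step 4: polynomials.* Comparing Taylor coefficients in $L_\mu=e^GL_{\mu'}$ gives
$$\int P\,d\mu=\int e^{G(\partial)}P\,d\mu'.$$
Consider the polynomials of degree at most $J$ with the norm $\|\cdot\|_\infty$. By (3.1), the operator $G(\partial)$ on this space has norm at most
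$$\sum_{\kappa\ne0}(CJ^2K^{-1/d})^{|\kappa|}\le CJ^2K^{-1/d}\le1,$$
provided that $C_1$ is large. The norm of $e^{G(\partial)}-\mathrm{Id}$ is at most twice that of $G(\partial)$, and the result follows. □

**Proposition 6.2** *Suppose that (2.1) and (2.6) hold, and let $Q$ be the transform of $(Y_1,\dots,Y_d)$. There is $c_1\in(0,1)$, depending only on $\alpha,\lambda,\Lambda$, such that*
$$\mathbb E\sup_{\mathcal D(K_n)}|\widehat L-Q|\le Cn^{-2c_1}.$$

**Proof of Proposition 6.2.** Set $\Lambda''=(\Lambda'+\lambda)/2$ and $r=\lambda/\Lambda''>1$. If $\sum_i|\Re w_i|\le\Lambda''$, the $v$-th summand of $\widehat L(w)$ is bounded by $W_v=\exp(\Lambda''\max_{1\le i\le d}|Y_{v+i}|)$, and $\mathbb EW_v^r\le C$.

Split each summand according to whether $W_v\le T$. The terms with $W_v>T$ contribute at most $CT^{1-r}$ to $\mathbb E|\widehat L(w)-Q(w)|$. The other terms have covariance at most $CT^2a_{m-d+1}$ at lag $m\ge d$. So their average has variance at most $CT^2n^{-\alpha'}$, where $\alpha'=\min(\alpha,1/2)$. Choosing $T=n^{\alpha'/4}$ gives $\mathbb E|\widehat L(w)-Q(w)|\le Cn^{-c}$.

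Finally, $\widehat L-Q$ is holomorphic. Apply the mean value property on polydiscs of radius $(\Lambda''-\Lambda')/d$. It bounds the supremum over $\mathcal D(K_n)$ by a constant times the integral of $|\widehat L-Q|$ over a set of such $w$, of volume $O(K_n^d)=n^{o(1)}$. □

### 6.2 Proofs of the main results

For $d\ge2$, put $U=(X_2,\dots,X_d)$ and $V=(\epsilon_2,\dots,\epsilon_d)$. For $k\in\mathbb N^{d-1}$, define
$$A_k(z)=\mathbb E(U^ke^{zX_1}),\qquad B_k(z)=\mathbb E(V^ke^{z\epsilon_1}).$$
The function $A_k$ is entire, with $|A_k(z)|\le\Omega^{|k|}L_f(\Re z)$. By Hölder's inequality, $B_k$ is holomorphic in $S_g$. Independence of the signal and the noise gives
$$\mathbb E\big((U+V)^ke^{zY_1}\big)=\sum_{l\le k}\binom kl A_l(z)B_{k-l}(z),\qquad z\in S_g. \tag{6.6}$$

**Proof of Theorem 5.1.**

*Part 1.* Consider a second model, marked by primes, with the same law of $(Y_v)$. It has the same marginal $f$. We prove by induction on $d$ that any $d$ consecutive signal values have the same law in both models. The case $d=1$ is clear. Assume that $U$ and $U'$ have the same law.

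We show by induction on $|k|$ that $A_k=A_k'$ and $B_k=B_k'$. For $k=0$ these functions are $L_f$ and $L_g$. If the equalities hold at all lower orders, (6.6) yields
$$(A_k-A_k')L_g+L_f(B_k-B_k')=0\quad\text{on }S_g. \tag{6.7}$$
Let $H=(A_k-A_k')/L_f$. By (2.2), near any zero of $L_f$ it coincides with the holomorphic function $-(B_k-B_k')/L_g$. So $H$ is entire, and it is constant by Lemma 6.1. Its value is $H(0)=\mathbb EU^k-\mathbb EU'^k=0$. Hence $A_k=A_k'$, and (6.7) gives $B_k=B_k'$.

The two bounded signal vectors thus have the same mixed moments, and hence the same law. Dividing transforms near the origin identifies the law of the noise.

*Part 2.* Let $z$ be a zero of $L_f$ that violates (2.2). It is not real. After a reflection, we may assume that $\Re z\ge0$. For $\varphi\in\{f,g\}$, set
$$u_\varphi(x)=e^{-zx}\int_{-\infty}^xe^{zy}\varphi(y)\,dy.$$
We claim that $|u_\varphi|\le C\varphi$ a.e.

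Since $L_f(z)=0$, the integral defining $u_f$ equals minus the integral over $(x,\infty)$. Compact support and (2.3) then give $|u_f|\le C\min(F,1-F)\le Cf$.

For $g$, consider the log-concave function $g_z(y)=e^{y\Re z}g(y)$. There are two cases.

- If $z\in S_g$ and $L_g(z)=0$, then $g_z$ is integrable. The Cheeger inequality for $g_z$ gives
$$|u_g(x)|\le e^{-x\Re z}\min\Big(\int_{-\infty}^xg_z,\int_x^\infty g_z\Big)\le Cg(x).$$
- If $z\notin S_g$, then $g_z$ is nondecreasing. Indeed, otherwise it would decay exponentially at $+\infty$, and $z$ would belong to $S_g$. Integration by parts gives $|\int_{-\infty}^xe^{iy\Im z}g_z(y)dy|\le2g_z(x)/|\Im z|$. Hence $|u_g|\le2g/|\Im z|$.

This proves the claim. Since $u_\varphi'+zu_\varphi=\varphi$, we have $L_{u_\varphi}(w)=L_\varphi(w)/(z-w)$ near $0$. So the real function $\psi_\varphi=\Re\big(z(zu_\varphi-\varphi)\big)$ satisfies
$$|\psi_\varphi|\le C\varphi,\qquad L_{\psi_\varphi}=L_\varphi\rho,\qquad\rho(w)=\frac w2\Big(\frac z{z-w}+\frac{\bar z}{\bar z-w}\Big). \tag{6.8}$$
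As $\rho(0)=0$ and $\rho'(0)=1$, we have $\int\psi_\varphi=0$ and $\int x\psi_\varphi=1$.

Fix a small $\tau>0$. In the first model, the signal is the pair process of $(f,\psi_f)$ and the noise is *i.i.d.* In the second, the signal is *i.i.d.* and the noise is the pair process of $(g,\psi_g)$. By (6.1) and (6.8), the observations have the same transforms in both models. In the first model, $\operatorname{Cov}(X_0,X_1)=\tau^2$. □

**Proof of Theorem 5.2.**

*Part 1.* Let $N(t)=\mathbb Ee^{t\cdot(U+V)}$. Consider the formal power series in $t$
$$\mathcal A(z,t)=\frac1{L_f(z)}\sum_kA_k(z)\frac{t^k}{k!},\qquad\mathcal B(z,t)=\frac1{L_g(z)N(t)}\sum_kB_k(z)\frac{t^k}{k!}.$$
Both have constant term $1$. Since $Y_1$ is independent of $U+V$, (6.6) says that $\mathcal A\mathcal B=1$. The coefficients of $\mathcal B$ are therefore polynomials in those of $\mathcal A$. They extend meromorphically to $\mathbb C$, with poles only at zeros of $L_f$.

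Let $z_0$ be such a zero. The pole orders at $z_0$ of the coefficients of $\mathcal A$ are bounded by the multiplicity of $z_0$. We check that those of $\mathcal B$ are bounded too.

If $|\Re z_0|<1/\sigma$, they have no pole at $z_0$. Suppose that $x_0=\Re z_0=\pm1/\sigma$. The coefficients of $\mathcal B$ are holomorphic at the real point $x_0$, where $L_g$ has a simple pole. So $B_k(x)=O(|x-x_0|^{-1})$ for each $k$, as $x\to x_0$ inside the strip. The Cauchy–Schwarz inequality gives
$$|B_k(x+i\Im z_0)|^2\le B_{2k}(x)B_0(x)=O(|x-x_0|^{-2}).$$
Since $L_g$ is holomorphic and nonzero at the nonreal point $z_0$, the coefficients of $\mathcal B$ have at most simple poles there.

Let $m_{\mathcal A},m_{\mathcal B}\ge0$ be the largest pole orders at $z_0$ among the coefficients of the two series. Evaluate $(z-z_0)^{m_{\mathcal A}}\mathcal A$ and $(z-z_0)^{m_{\mathcal B}}\mathcal B$ at $z_0$. This gives two nonzero formal series in $t$, so their product is nonzero. Because $\mathcal A\mathcal B=1$, this forces $m_{\mathcal A}=m_{\mathcal B}=0$.

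Thus every $A_k/L_f$ is entire. By Lemma 6.1, $A_k=L_f\,\mathbb EU^k$, so $X_1$ is independent of $U$. This holds for every $d$ and every time shift, and the signal is *i.i.d.* Dividing transforms shows that the noise is *i.i.d.* too.

*Part 2.* After a reflection, let $z$ be a zero with $\Re z>1/\sigma$. Take as signal the pair process of $(f,\psi_f)$, with $\psi_f$ as in (6.8). Define the real signed measure
$$\nu=\Re\big(z^2e^{-zx}\mathbb I_{\{x>0\}}dx-z\delta_0\big).$$
Near $0$ we have $L_\nu=\rho$, so $\nu$ has total mass zero. Also $b=\int e^{|x|/\sigma}|\nu|(dx)$ is finite. Since $g(x-y)\le e^{|y|/\sigma}g(x)$, the functions $\psi_j=\nu^{\star j}\star g$ satisfy $|\psi_j|\le b^jg$.

Construct the noise by Lemma 6.2 with these $\psi_j$ and with $c_{kl}=(-1)^k\binom{k+l}k$. Use the same small $\tau$ as for the signal. (The coefficients $c_{kl}$ come from the Cartier–Foata inversion [3]; we verify the identity directly.)

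Let $|y|\le1/4$ and $|r|\le1/2$, and put $r'=y/(1+yr)$, so that $|r'|\le1/2$. The matrix $\widetilde T(y)$ of the signal maps $(1,r,0,\dots)$ to $(1+yr)(1,r',0,\dots)$. The matrix of the noise maps $((-r)^l)_{l\ge0}$ to the vector with entries
$$(-y)^k\sum_{l\ge0}\binom{k+l}k(-yr)^l=\frac{(-r')^k}{1+yr}.$$
Start from $r=0$ and iterate. The two matrix entries in (6.1) are then reciprocal for $w$ near $0$. So $(Y_1,\dots,Y_n)$ has transform $\prod_vL_f(w_v)L_g(w_v)$, and the observations are *i.i.d.* Yet $\operatorname{Cov}(X_0,X_1)=\tau^2$. □

**Proof of Theorem 5.3.** Let $(\mu,\pi)\in\Theta$ be the true laws of $(X_1,\dots,X_d)$ and $(\epsilon_1,\dots,\epsilon_d)$. By Proposition 6.2, the event
$$E=\Big\{\sup_{\mathcal D(K_n)}|\widehat L-L_\mu L_\pi|\le n^{-c_1}\Big\}$$
has probability at least $1-Cn^{-c_1}$. On $E$, the definition of $(\hat\mu,\hat\pi)$ gives
$$\sup_{\mathcal D(K_n)}|L_{\hat\mu}L_{\hat\pi}-L_\mu L_\pi|\le3n^{-c_1}.$$

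Set $K=J^{d(s_0+d+2)}$ and choose $c_*<c_1/(5pd(s_0+d+2))$. For large $n$, we have $(C_1J^2)^d\le K\le K_n$ and $3n^{-c_1}\le K^{-5pJ}$. Proposition 6.1 and (3.1) show that, on $E$,
$$\|\widehat h-\Pi_Jh\|_2=\sup_{\deg P\le J,\ \|P\|_2\le1}\Big|\int P\,d(\hat\mu-\mu)\Big|\le CJ^{d+2}K^{-1/d}=CJ^{-s_0}.$$
Outside $E$, (3.1) gives $\|\widehat h-\Pi_Jh\|_2^2\le CJ^{2d}$. With (3.2), we obtain
$$\mathbb E\|\widehat h-h\|_2^2\le C\big(J^{-2s}+J^{-2s_0}+J^{2d}n^{-c_1}\big)\le CJ^{-2s}.\qquad\square$$

**Proof of Theorem 5.4.** We construct two models with the same noise.

*The noise.* Let $(\xi_v)$ be independent fair bits. Call $v$ *rough* if $(\xi_v,\xi_{v+1})=(1,0)$. This event has probability $1/4$, and two consecutive times are never both rough.

Given $(\xi_v)$, draw independent standard exponential variables $E_v$, conditioned on $E_v\le\ln(4/3)$ at rough times and on $E_v>\ln(4/3)$ at other times. Set $\epsilon_v=\sigma\sqrt{2E_v}\,Z_v$, where $(Z_v)$ is an independent standard Gaussian white noise.

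Each $E_v$ is unconditionally standard exponential, so this stationary 1-dependent process has marginal $g_\sigma$. Given $(E_v)$, its coordinates are independent Gaussian variables. Among any two consecutive ones, at least one has variance at least $\sigma_0^2=2\sigma^2\ln(4/3)$.

*The signals.* Let $f$ be uniform on $[-\Omega,\Omega]$; it satisfies (2.4). Fix an integer $r\ge s+1$ and now take $J=\lceil5\ln n/\ln\ln n\rceil$. Define $\psi=0$ outside $[-\Omega,\Omega]$ and
$$\psi(\Omega\cos t)=\sin^{2r-1}(t)\cos((J+2r)t),\qquad0\le t\le\pi.$$
Then $|\psi|\le1$ and $\int\psi^2\ge c$. Also $\int x^k\psi(x)dx=0$ for $k<J$, because $\sin^{2r}(t)\cos^k(t)$ has degree less than $J+2r$.

By induction on $l\le r-1$, the derivative $\psi^{(l)}(\Omega\cos t)$ equals $\sin^{2r-1-2l}(t)$ times a trigonometric polynomial of degree $O(J)$ bounded by $CJ^l$. Hence $\psi\in\mathcal C^{r-1}(\mathbb R)$, and interpolation gives $\|\psi\|_{H^s(\mathbb R)}\le CJ^s$.

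In model 0 the signal is *i.i.d.* In model 1 it is the pair process of $(f,\psi)$ with $\tau^2=J^{-s}$, which exists for large $n$. Let $h_0$ and $h_1$ be the densities of $(X_1,\dots,X_d)$.

In (6.2), replace $f$ by a fixed smooth compactly supported function that agrees with it on $[-\Omega,\Omega]$. Each tensor product containing $\psi$ then has $H^s(\mathbb R^d)$ norm at most $CJ^s$, because $(1+|t|^2)^s\le C\sum_i(1+t_i^2)^s$. It is multiplied by at most $\tau^2$. Thus $h_0,h_1\in B^s(M)$ for $M$ large enough, independently of $n$. The observations are 1-dependent, so both models belong to $\mathcal P_s$.

Integrating $h_1-h_0$ over its last $d-2$ variables gives $\tau^2\psi\otimes\psi$. By the Cauchy–Schwarz inequality,
$$\|h_1-h_0\|_2\ge cJ^{-s}. \tag{6.9}$$

*The distance between the observations.* Let $\phi$ be the $\mathcal N(0,\sigma_0^2)$ density. We use the standard moment-matching bound (see e.g. [16]). It follows from the Cauchy–Schwarz inequality and the Hermite expansion of $\phi(y-x)/\phi(y)$:
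$$\Big(\int|\psi\star\phi|\Big)^2\le\int\frac{(\psi\star\phi)^2}{\phi}=\sum_{k\ge J}\frac{(\int x^k\psi)^2}{\sigma_0^{2k}k!}\le\Big(\frac CJ\Big)^J\le n^{-4}$$
for large $n$. The same $\mathbb L^1$ bound holds for any larger Gaussian variance.

Condition on $(E_v)$ and convolve (6.2) with the law of the noise. The empty set $\mathcal M$ gives the density of the observations in model 0. Each pair of a nonempty $\mathcal M$ contains a coordinate with noise variance at least $\sigma_0^2$, so it contributes an $\mathbb L^1$ factor of at most $Cn^{-2}$. The $\mathbb L^1$ distance between the two laws of $(Y_1,\dots,Y_n)$ is therefore at most
$$\sum_{m\ge1}\binom nm(Cn^{-2})^m=(1+Cn^{-2})^n-1\longrightarrow0.$$
This bound persists after averaging over $(E_v)$. Le Cam's two-point argument and (6.9) give a minimax risk of at least $cJ^{-2s}$. □
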